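# Data-Driven Prediction with Gaussian Output Noise: Finite-Sample Confidence Regions without Model Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct data-driven predictors express a future response as a linear combination of recorded trajectories. Yin, Iannelli, and Smith derived a confidence ellipsoid for such predictors under Gaussian output noise. Their result needs the true extended observability matrix, and it treats the combination weights as independent of the noise. This paper removes both requirements. Given open-loop data, the noise covariance, and an upper bound on the system order, an explicit randomized region is shown to have at least the prescribed coverage at every data length and noise level. The covariance is arbitrary, so Hankel matrices are included. When the order is exact, the excitation grows fast enough, and certain nondegeneracy conditions hold, the region is asymptotically no larger than the ellipsoid formed with the true model and noise-free weights. For independent noise entries, its volume also attains a local minimax lower bound over finite-horizon linear behaviors, including the constant. If more outputs are predicted than there are states, the sharp volume statements also require a predicted trajectory that is large relative to the noise in its initial condition.

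## I. Introduction

Predictive control under safety constraints requires a prediction of the system response together with a reliable description of its error. For linear systems, the fundamental lemma [2] gives exact predictions by combining noise-free trajectories with a weight vector $g$. With noisy outputs, both the recorded trajectories and the initial condition are uncertain, and prediction becomes an errors-in-variables problem.

Yin, Iannelli, and Smith [1, Theorem 1] gave a confidence ellipsoid for this problem under Gaussian noise. The ellipsoid contains a matrix $\Gamma$ built from the unknown model, and no guarantee is given when $\Gamma$ is estimated from noisy data. Its derivation also treats $g$ as fixed, although practical predictors compute $g$ from the same noisy data. Section V shows that this can reduce a nominal coverage of 95% to less than 2%, even with the true $\Gamma$ and unlimited data.

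Other guarantees concern different settings. Deterministic error bounds are available for bounded noise [3]–[5]. A finite-sample prediction ellipsoid is derived in [6] for independent trajectories drawn from a common Gaussian law, which excludes overlapping Hankel columns. The bounds in [7] apply to ARX disturbances and use a prior parameter set. Finite-sample model sets are obtained in [8] with unknown covariances, but from noisy measurements of the full state and with a prior parameter set. To our knowledge, no finite-sample region in the setting of [1] has been shown to recover the size of the model-based ellipsoid without using the model.

In this paper, such a region is constructed. The error decomposition of [1] pairs the true $\Gamma$ with an estimated $g$. We pair an estimated $\Gamma$ with an unknown noise-free $g$, and then locate this $g$ from the data. For open-loop data with any known Gaussian noise covariance, coverage is guaranteed from an upper bound on the order alone (Theorem 1). The region is randomized, and it equals the whole space when the data are too weak.

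The size of the region is then analyzed when the order is exact, the past and future observability blocks have full rank, and the excitation grows. For general covariances, the region is compared with the ellipsoid of [1] evaluated at the true $\Gamma$ and a noise-free $g$ (Theorem 2). For independent noise entries, its volume is asymptotically optimal among regions that are valid for all linear behaviors on the prediction window (Theorem 3). If more outputs are predicted than there are states, the sharp volume results require the predicted trajectory to dominate the noise in its initial condition.

Several ingredients come from earlier work. Evaluating a residual at the true parameter is due to Anderson and Rubin [9], and was combined with sample splitting in [10]. Restricting a nuisance parameter to a confidence set follows [11]. Splitting Gaussian data with artificial noise is known as data fission [12], [13]. Instruments, including past inputs, are established in subspace identification and data-driven control [14], [15]. The optimal variance below extends the large-sample theory of total least squares [16], [17] to a noisy initial condition. The impossibility result for weak data is in the spirit of [18], [19].

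*Notation.* The Euclidean and spectral norms are written $\|\cdot\|$, and $\mathbb B$ is the unit ball. For $\Sigma\succeq0$, let $\mathcal E(\Sigma)=\Sigma^{1/2}\mathbb B$. Its support function is $\|c\|_\Sigma=(c^\top\Sigma c)^{1/2}$. Sets are added in the Minkowski sense. The $p$-quantile of the $\chi^2_d$ distribution is $\chi^2_{d,p}$. A vector $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$ lies in $\mathcal E(\chi^2_{d,p}\Sigma)$ with probability at least $p$, also for singular $\Sigma$. Vertical stacking is written $\operatorname{col}(\cdot)$, and $\dagger$ denotes the pseudoinverse. The symbols $O_P$ and $o_P$ denote orders in probability.

## II. The Data-Driven Prediction Problem

### A. Problem Statement

The data are generated by the unknown linear time-invariant (LTI) system

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t+w_t,\tag{1}$$

with $n_x$ states, $n_u$ inputs, and $n_y$ outputs. There are $M$ recorded windows of length $L=L_0+L'$, which may overlap. Their inputs and outputs form the columns of $U$ and $Y=\operatorname{col}(Y_p,Y_f)$. The subscripts $p$ and $f$ refer to the first $L_0$ and the last $L'$ time steps. Put $k=n_yL'$.

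A new trajectory has input $\bar u=\operatorname{col}(\mathbf u_{\rm ini},\mathbf u)\in\operatorname{range}U$ and noise-free output $z_0=\operatorname{col}(\mathbf y^0_{\rm ini},\mathbf y_0)$. The task is to find a confidence region for $\mathbf y_0\in\mathbb R^k$. The noise model is that of [1]:

$$Y=Y^0+E,\qquad \operatorname{vec}E\sim\mathcal N(0,\Sigma_Y),\qquad \mathbf y_{\rm ini}\sim\mathcal N(\mathbf y^0_{\rm ini},\Sigma_{\rm yini}),\tag{2}$$

where $E$ and $\mathbf y_{\rm ini}$ are independent. Both covariances are known and may be singular. Inputs and initial states are deterministic, or independent of the noise and conditioned on. An integer $n$ with $n_x\le n\le n_yL$ is given.

### B. Structure of Noise-Free Data

Let $g_u=U^\dagger\bar u$ and $\Pi_0=I-U^\dagger U$. The coverage guarantee uses only the following consequence of (1).

**Lemma 1.** *The noise-free data satisfy*

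$$\operatorname{rank}\begin{bmatrix}Y^0\Pi_0& z_0-Y^0g_u\end{bmatrix}\le n.\tag{3}$$

*Proof.* Let $\mathcal O=\operatorname{col}(C,\dots,CA^{L-1})$, and let $\mathcal T$ be the Toeplitz matrix of the impulse response. Then $Y^0=\mathcal OX+\mathcal TU$ and $z_0=\mathcal Ox+\mathcal T\bar u$, where $X$ and $x$ contain the initial states. Since $U\Pi_0=0$ and $Ug_u=\bar u$, all columns in (3) lie in $\operatorname{range}\mathcal O$. ∎

A pair $(Y^0,z_0)$ satisfying (3) is called an *instance*. Instances describe linear behaviors on the window, with no requirement of time invariance or causality. A region is *valid* if it contains $\mathbf y_0$ with probability at least $p$ for every instance.

### C. The Model-Based Region

For $g$ with $Ug=\bar u$, let $\delta=Y_pg-\mathbf y_{\rm ini}$ and $\Sigma_g=(g^\top\otimes I)\Sigma_Y(g\otimes I)$. Suppose that $\mathcal O_p$ has full column rank, and put $\Gamma=\mathcal O_f\mathcal O_p^\dagger$. The region of [1, Theorem 1] is

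$$Y_fg-\Gamma\delta+\mathcal E\big(\mu_p\Sigma(g)\big),\qquad \Sigma(g)=\begin{bmatrix}-\Gamma&I\end{bmatrix}\Sigma_g\begin{bmatrix}-\Gamma&I\end{bmatrix}^\top+\Gamma\Sigma_{\rm yini}\Gamma^\top.\tag{4}$$

Here $\mu_p=\chi^2_{k,p}$. The statement in [1] has $L'$ degrees of freedom, which agrees with $k$ for a single output. For deterministic $g$ and nonsingular $\Sigma(g)$, the coverage of (4) is exactly $p$. This region is our benchmark.

## III. Confidence Region Analysis

The data are first used to select an $n$-dimensional family of weights, in a way that leaves a Gaussian copy of $Y$ available. The region is then derived from this copy.

### A. Selection of the Weights

Choose an orthogonal projector $\Pi$ of rank $m\ge n$ with $U\Pi=0$, using the inputs only. The default is $\Pi=\Pi_0$. Fix $\tau\in(0,1]$. Independently of the data and of each other, draw

$$\operatorname{vec}W_1\sim\mathcal N(0,\Sigma_Y),\qquad \operatorname{vec}W_2\sim\mathcal N(0,\Sigma'),\qquad \Sigma'=(1+\tau^2)\Sigma_Y.$$

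The first split is

$$Y^a=Y+\tau^{-1}W_1,\qquad Y'=Y-\tau W_1 .$$

Let the columns of $\hat S$ be orthonormal eigenvectors for the $n$ largest eigenvalues of

$$Y^a\Pi Y^{a\top}-(1+\tau^{-2})\,\mathbb E(E\Pi E^\top).\tag{5}$$

The expectation is computable from $\Sigma_Y$. The second split is

$$T=\hat S^\top(Y'+\varepsilon W_2)\Pi,\qquad Y^b=Y'-\varepsilon^{-1}RW_2,\tag{6}$$

with one of two designs.

- **Design G** (any $\Sigma_Y$): $\varepsilon=1/\tau$ and $R=I$.
- **Design W** (for $\Sigma_Y=\sigma^2I$): $\varepsilon=\tau$ and $R=\hat S\hat S^\top$.

Design W applies to Page matrices and to separate experiments with i.i.d. noise. It adds a large amount of noise to $Y^b$, but only along the estimated free responses. The prediction residual below cancels these directions.

Finally, choose from $T$ a matrix $N\in\mathbb R^{M\times n}$ with orthonormal columns such that $\operatorname{range}T^\top\subseteq\operatorname{range}N\subseteq\operatorname{range}\Pi$. The weights are restricted to $g_u+\operatorname{range}N$.

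**Lemma 2.** *Conditionally on $\mathcal F=(Y^a,T)$, the vector $\operatorname{vec}Y^b$ is Gaussian with mean $\operatorname{vec}Y^0$ and covariance*

$$\Sigma^b=\Sigma'+\varepsilon^{-2}(I\otimes R)\Sigma'(I\otimes R).$$

*Moreover, $\mathbf y_{\rm ini}$ is independent of $(\mathcal F,Y^b)$.*

*Proof.* The matrices $Y^a$ and $Y'$ are jointly Gaussian and uncorrelated, hence independent. Condition on $Y^a$, which fixes $\hat S$ and $R$. Then $T$ and $Y^b$ are jointly Gaussian, with cross-covariance

$$(\Pi\otimes\hat S^\top)\,\Sigma'\,(I-I\otimes R).$$

This vanishes in Design G because $R=I$. It vanishes in Design W because $\Sigma'$ is a multiple of $I$ and $\hat S^\top R=\hat S^\top$. Further conditioning on $T$ therefore does not change the law of $Y^b$, which follows from (6). The last claim follows from (2). ∎

### B. Derivation of the Confidence Region

Define

$$\hat\Gamma=\hat S_f\hat S_p^\dagger,\qquad K=\begin{bmatrix}-\hat\Gamma&I\end{bmatrix},\qquad P=\begin{cases}\begin{bmatrix}\hat S_p^\dagger&0\end{bmatrix},&k\le n,\\[2pt] \begin{bmatrix}0&\hat S_f^\dagger\end{bmatrix},&k>n.\end{cases}$$

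Let $\Phi=PY^bN$ and $\Psi=KY^bN$, and let $a$ be the smallest singular value of $\Phi$. For a candidate output $\tilde y$, define

$$r(g,\tilde y)=Y^bg-\operatorname{col}(\mathbf y_{\rm ini},\tilde y),\qquad \Omega(g)=(g^\top\otimes I)\Sigma^b(g\otimes I)+\operatorname{diag}(\Sigma_{\rm yini},0).$$

The matrix $\hat\Sigma(g)=K\Omega(g)K^\top$ is the covariance in (4), with $\hat\Gamma$ and $\Sigma^b$ in place of $\Gamma$ and $\Sigma_Y$.

For $H\in\{K,P\}$, put $\kappa_H=\|(N^\top\otimes H)\Sigma^b(N\otimes H^\top)\|^{1/2}$. Since $(Nv)\otimes(H^\top c)=(N\otimes H^\top)(v\otimes c)$, the triangle inequality gives

$$\Big|\,\|c\|_{H\Omega(g+Nv)H^\top}-\|c\|_{H\Omega(g)H^\top}\Big|\le\kappa_H\|c\|\|v\|.\tag{7}$$

Choose $\beta\in(0,1-p)$, and set $\mu=\chi^2_{k,p+\beta}$ and $\rho=(\chi^2_{n,1-\beta})^{1/2}$. When $a>\rho\kappa_P$, define

$$g(\tilde y)=g_u-N\Phi^{-1}P\,r(g_u,\tilde y),\qquad t(\tilde y)=K\,r\big(g(\tilde y),\tilde y\big),\tag{8}$$

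$$e(g)=b\,\|P\Omega(g)P^\top\|^{1/2},\qquad b=\rho\,\frac{a\|\Psi\Phi^{-1}\|+\sqrt\mu\,\kappa_K}{a-\rho\kappa_P}.\tag{9}$$

**Theorem 1.** *Let $\mathcal Y=\mathbb R^k$ if $a\le\rho\kappa_P$, and otherwise let*

$$\mathcal Y=\Big\{\tilde y\ \Big|\ t(\tilde y)\in\mathcal E\big(\mu\hat\Sigma(g(\tilde y))\big)+e\big(g(\tilde y)\big)\mathbb B\Big\}.\tag{10}$$

*Under (2) and (3), $\Pr(\mathbf y_0\in\mathcal Y\mid\mathcal F)\ge p$ almost surely. In particular, $\mathcal Y$ has coverage at least $p$ for every system (1) of order at most $n$.*

*Proof.* Condition on $\mathcal F$. This fixes $N$, $K$, $P$, and $\Sigma^b$.

Suppose first that $\operatorname{rank}(Y^0N)<n$. Take a unit vector $v$ with $Y^0Nv=0$. By Lemma 2, $\Phi v$ is a zero-mean Gaussian vector in $\mathbb R^n$ whose covariance has norm at most $\kappa_P^2$. Thus $a\le\|\Phi v\|\le\rho\kappa_P$ with probability at least $1-\beta>p$. On this event $\mathcal Y=\mathbb R^k$.

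Suppose now that $\operatorname{rank}(Y^0N)=n$. Since $\Pi_0N=N$, the columns of $Y^0N$ span the range of the matrix in (3). Hence there is a vector $g_*\in g_u+\operatorname{range}N$, determined by $\mathcal F$ and the instance, with $Y^0g_*=z_0$. Lemma 2 gives

$$r_*:=r(g_*,\mathbf y_0)\sim\mathcal N\big(0,\Omega(g_*)\big).$$

By a union bound, with probability at least $p$ both of the following hold:

$$Kr_*\in\mathcal E\big(\mu\hat\Sigma(g_*)\big),\qquad \|Pr_*\|\le\rho\,\|P\Omega(g_*)P^\top\|^{1/2}.\tag{11}$$

It remains to show that (11) implies $\mathbf y_0\in\mathcal Y$ when $a>\rho\kappa_P$.

Write $\tilde g=g(\mathbf y_0)$ and $g_*=\tilde g+Nv$. By (8), $Pr(\tilde g,\mathbf y_0)=0$. Since $r_*=r(\tilde g,\mathbf y_0)+Y^bNv$, we obtain

$$Pr_*=\Phi v,\qquad t(\mathbf y_0)=Kr_*-\Psi v.\tag{12}$$

Let $q=\|P\Omega(\tilde g)P^\top\|^{1/2}$. From (7), (11), and $\|v\|\le\|\Phi v\|/a$,

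$$\|\Phi v\|\le\rho q+\frac{\rho\kappa_P}{a}\|\Phi v\|,\qquad\text{so}\qquad \|\Phi v\|\le\frac{\rho aq}{a-\rho\kappa_P}.$$

Applying (7) to support functions shows that $\mathcal E(\mu\hat\Sigma(g_*))\subseteq\mathcal E(\mu\hat\Sigma(\tilde g))+\sqrt\mu\,\kappa_K\|v\|\mathbb B$. By (11) and (12), the distance from $t(\mathbf y_0)$ to $\mathcal E(\mu\hat\Sigma(\tilde g))$ is therefore at most

$$\|\Psi v\|+\sqrt\mu\,\kappa_K\|v\|\le\Big(\|\Psi\Phi^{-1}\|+\frac{\sqrt\mu\,\kappa_K}{a}\Big)\|\Phi v\|\le bq=e(\tilde g).$$

Hence $\mathbf y_0\in\mathcal Y$. ∎

**Remark 1.** The statistic in (10) is $Y_f^bg-\tilde y-\hat\Gamma\delta$ with $\delta=Y_p^bg-\mathbf y_{\rm ini}$, which has the same form as in [1]. The accuracy of $\hat\Gamma$ affects only the size of the region, because $Kr_*$ has zero mean for every $\hat\Gamma$. For $k\le n$, the weights $g(\tilde y)$ do not depend on $\tilde y$, and (10) is the sum of an ellipsoid and a ball.

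**Remark 2.** A controller may choose $\mathbf u$ after seeing the data. To allow this, let $d=\operatorname{rank}U+n$, and use $k(d+1)$ and $n(d+1)$ degrees of freedom in $\mu$ and $\rho$. Theorem 1 then holds simultaneously for all $\mathbf u$ with $\bar u\in\operatorname{range}U$.

Indeed, let the columns of $Q$ be a basis of $\operatorname{range}[U^\top\ N]$. For every input, $Kr_*$ is a linear image of the same $k(d+1)$-dimensional Gaussian vector, formed by $K(Y^b-Y^0)Q$ and $\hat\Gamma(\mathbf y_{\rm ini}-\mathbf y^0_{\rm ini})$. If this vector lies in its confidence ellipsoid, each image lies in the corresponding ellipsoid. The same argument applies to $Pr_*$. The size results below concern the original quantiles.

The procedure is summarized in Algorithm 1.

> **Algorithm 1: Confidence region without model parameters**
>
> 1. **Given:** $U$, $Y$, $\Sigma_Y$, $\Sigma_{\rm yini}$, $n$, $p$, and the design parameters $\Pi$, $\tau$, $\beta$.
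> 2. **Input:** $\mathbf u_{\rm ini}$, $\mathbf y_{\rm ini}$, $\mathbf u$.
> 3. Draw $W_1,W_2$, and compute $\hat S$, $Y^b$, and $N$ from (5) and (6).
> 4. If $a\le\rho\kappa_P$, return $\mathcal Y=\mathbb R^k$.
> 5. **Output:** the region (10), and the prediction $\hat{\mathbf y}$ solving the affine equation $t(\hat{\mathbf y})=0$ when the solution is unique.

## IV. Size and Optimality of the Region

### A. Asymptotic Size

Consider a sequence of problems with $n$, $n_y$, $L_0$, $L'$, and $p$ fixed. The system, the inputs, the predicted trajectory, and the covariances may all vary. Let $\sigma^2=\|\Sigma_Y\|>0$ and $\sigma_0^2=\|\Sigma_{\rm yini}\|$. When $Y^0\Pi$ has rank $n$, (3) allows us to write

$$Y^0\Pi=S\Xi,\qquad S^\top S=I_n,\qquad z_0=Y^0g_u+S\xi .$$

Put $G=\Xi\Xi^\top$, $s^2=\lambda_{\min}(G)$, and

$$g^\circ=g_u+\Xi^\top G^{-1}\xi,\qquad \vartheta=\sigma\sqrt m\,\|G^{-1}\xi\|,\qquad \eta=\frac{\sigma\sqrt{s^2+m\sigma^2}}{s^2}.\tag{13}$$

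The weights $g^\circ$ solve the noise-free problem. For $\Pi=\Pi_0$, they are its pseudoinverse solution. Since $\|g^\circ\|^2=\|g_u\|^2+\xi^\top G^{-1}\xi$,

$$\vartheta/\sqrt m\le(\sigma/s)\|g^\circ\|\le\eta\|g^\circ\|.\tag{14}$$

**Assumption 1.** The matrix $Y^0\Pi$ has rank $n$, and $\eta\to0$. The $n$th singular value of $S_p$ and the $\min(n,k)$th singular value of $S_f$ are bounded away from zero.

We write $\Gamma=S_fS_p^\dagger$, which agrees with (4) for system (1). The condition $\eta\to0$ is equivalent to $s^2/(\sigma^2\sqrt m)\to\infty$, so the signal-to-noise ratio per column may tend to zero. The design parameters are required to satisfy

$$\tau\to0,\qquad\beta\to0,\qquad\rho\eta/\tau^3\to0.\tag{15}$$

Such a choice always exists under Assumption 1. For example, $\tau=\beta=1/\log M$ works whenever $M\to\infty$ and $\eta=O(M^{-c})$ for some $c>0$.

Define $\gamma\ge0$ by

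$$\gamma^2=\|g^\circ\|^2+\vartheta^2/\tau^2\quad\text{(Design G)},\qquad \gamma^2=\|g^\circ\|^2+\vartheta^2\quad\text{(Design W)}.$$

The proofs also use

$$\sigma_\varepsilon^2=(1+\varepsilon^2)\sigma^2,\qquad \eta_\varepsilon=\frac{\sigma\sqrt{s^2+m\sigma_\varepsilon^2}}{s^2},\qquad \sigma_b^2=(1+\tau^2)(1+\varepsilon^{-2})\sigma^2 .$$

In both designs, $\|\Sigma^b\|\le\sigma_b^2$, $\sigma\le\sigma_b\le2\sigma/\tau$, and $\eta_\varepsilon\sigma_b/\sigma\le3\eta/\tau$.

**Lemma 3.** *Under Assumption 1 and (15), with probability tending to one, $K\hat S=0$ and the matrices $\Xi N$ and $\Phi$ are invertible. Moreover:*

1. *$\hat SR_1-S=O_P(\eta/\tau^2)$ for some orthogonal $R_1$, $\hat\Gamma-\Gamma=O_P(\eta/\tau^2)$, and $P=O_P(1)$.*
2. *$\Psi\Phi^{-1}=O_P(\eta/\tau^2)$ and $\sigma/a=O_P(\eta_\varepsilon)$.*
3. *The vector $g_*=g_u+N(\Xi N)^{-1}\xi$ satisfies $\|g_*-g^\circ\|=O_P(\vartheta/\tau)+o_P(\gamma)$ in Design G, and $\|g_*\|=\gamma+o_P(\gamma)$ in Design W.*

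*Proof. First split.* The noise $E^a=Y^a-Y^0$ has covariance of norm $O(\sigma^2/\tau^2)$. Let the columns of $V$ be an orthonormal basis of $\operatorname{range}\Xi^\top$. Since $Y^0(\Pi-VV^\top)=0$, the matrix (5) equals $(Y^aV)(Y^aV)^\top+\Delta$, where

$$\Delta=E^a\Pi E^{a\top}-\mathbb E(E^a\Pi E^{a\top})-E^aVV^\top E^{a\top}.$$

Each entry of $E^a\Pi E^{a\top}$ is a Gaussian quadratic form with variance $O(m\sigma^4/\tau^4)$. Also, $E^aV=O_P(\sigma/\tau)$. Hence $\Delta=O_P(\sigma^2\sqrt m/\tau^2)$, and

$$Y^aV=\big(S+O_P(\eta/\tau)\big)\Xi V,$$

where $\Xi V$ has smallest singular value $s$.

We use the following form of the Davis–Kahan theorem [20]. If a positive semidefinite matrix has rank $n$ and smallest positive eigenvalue $\lambda$, a symmetric perturbation $\Delta$ changes its leading rank-$n$ spectral projector by at most $2\sqrt2\|\Delta\|_F/\lambda$ in norm. This gives $\hat S\hat S^\top-SS^\top=O_P(\eta/\tau^2)$, and hence the bound on $\hat SR_1-S$.

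The pseudoinverse is Lipschitz on matrices of full column rank whose singular values are bounded below. The rest of claim 1 follows, and so does $K\hat S=0$. We also obtain $KS=(\Gamma-\hat\Gamma)S_p=O_P(\eta/\tau^2)$ and, from $P\hat S=I$, that $PS=R_1+o_P(1)$.

*Second split.* Write $T=(\hat S^\top S)(\Xi+F)$, where

$$F=(\hat S^\top S)^{-1}\hat S^\top(Y'-Y^0+\varepsilon W_2)\Pi .$$

Given $Y^a$, the matrix $F$ is zero-mean Gaussian with covariance of norm at most $(1+o_P(1))\sigma_\varepsilon^2$. Thus $\|F\|=O_P(\sigma_\varepsilon\sqrt m)$ and $G^{-1/2}\Xi F^\top=O_P(\sigma_\varepsilon)$. Put

$$G_\varepsilon=G+m\sigma_\varepsilon^2I,\qquad \Theta=G_\varepsilon^{1/2}G^{-1}\Xi F^\top G_\varepsilon^{-1/2}.$$

Because $\|G_\varepsilon^{1/2}G^{-1/2}\|\,\|G_\varepsilon^{-1/2}\|=1/s$, we have $\Theta=O_P(\sigma_\varepsilon/s)=o_P(1)$. Therefore $\Xi(\Xi+F)^\top=GG_\varepsilon^{-1/2}(I+\Theta)G_\varepsilon^{1/2}$ is invertible with probability tending to one. On this event $N$ and $(\Xi+F)^\top$ have the same range, and

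$$N(\Xi N)^{-1}=(\Xi+F)^\top G_\varepsilon^{-1/2}\,(I+\Theta)^{-1}\,G_\varepsilon^{1/2}G^{-1}.\tag{16}$$

Here $(\Xi+F)^\top G_\varepsilon^{-1/2}=O_P(1)$ and $\|G_\varepsilon^{1/2}G^{-1}\|=\eta_\varepsilon/\sigma$. So $(\Xi N)^{-1}=O_P(\eta_\varepsilon/\sigma)$. By Lemma 2, $(Y^b-Y^0)N=O_P(\sigma_b)$, and consequently

$$\Phi=\big(PS+O_P(\eta/\tau)\big)\Xi N,\qquad \Psi=\big(KS+O_P(\eta/\tau)\big)\Xi N.$$

This proves claim 2.

*Weights.* We have $\|G_\varepsilon^{1/2}G^{-1}\xi\|^2=\xi^\top G^{-1}\xi+(1+\varepsilon^2)\vartheta^2\le2\gamma^2$. Thus (16) gives

$$g_*=g^\circ+F^\top G^{-1}\xi+o_P(\gamma).$$

In Design G, the middle term is $O_P(\vartheta/\tau)$. In Design W, its law given $Y^a$ is $\mathcal N\big(0,(1+o_P(1))\vartheta^2\Pi/m\big)$. Its squared norm is then $\vartheta^2+o_P(\vartheta^2)+O_P(\vartheta^2/\sqrt m)$, and its inner product with $g^\circ$ is $O_P(\gamma\vartheta/\sqrt m)$. Claim 3 follows from (14). ∎

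For the volume comparison, define

$$\nu=0\quad\text{if }k\le n,\qquad\qquad \nu=\frac{\eta\sigma_0}{\sigma\gamma}\quad\text{if }k>n .$$

When $k>n$, the matrix $\Gamma\Sigma_{\rm yini}\Gamma^\top$ is singular, and the width of the region in the remaining directions is governed by the norm of the weights. The number $\nu$ measures the relative uncertainty in this norm caused by the noisy initial condition.

**Theorem 2.** *Let Assumption 1 and (15) hold.*

*(a) For Design G and arbitrary covariances, with probability tending to one,*

$$\mathcal Y\subseteq\hat{\mathbf y}+\mathcal E\big(\mu_p\Sigma(g^\circ)\big)+\Big(o_P\big(\sigma_0+\sigma\|g^\circ\|\big)+O_P(\sigma\vartheta/\tau)\Big)\mathbb B .$$

*If $m\sigma^2=o(\tau^2s^2)$, the $O_P$ term can be omitted.*

*(b) Let $\Sigma_{\rm yini}=\sigma_0^2I$, and consider either of the following cases.*

- *Design G is used, $m\sigma^2=o(\tau^2s^2)$, and $\Sigma_*:=\Sigma(g^\circ)\succeq c_1\sigma^2\|g^\circ\|^2I$ for a constant $c_1>0$.*
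- *Design W is used, and*

$$\Sigma_*:=\sigma^2\big(\|g^\circ\|^2+\vartheta^2\big)(I+\Gamma\Gamma^\top)+\sigma_0^2\Gamma\Gamma^\top.\tag{17}$$

*If $\Sigma_*\succ0$, then $\Pr(\mathbf y_0\in\mathcal Y)\to p$, and*

$$\left(\frac{\operatorname{vol}\mathcal Y}{\operatorname{vol}\mathcal E(\mu_p\Sigma_*)}\right)^{1/k}\le1+o_P(1)+O_P(\nu).\tag{18}$$

*Proof.* All statements below hold with probability tending to one. Let $\iota=1$ if $k\le n$ and $\iota=0$ otherwise. Put $\omega=\sigma\gamma+\sigma_0$ and $\omega_-=\sigma\gamma+\iota\sigma_0$.

Since $K\hat S=0$, we have

$$\hat\Sigma(g)=(1+\tau^2)^jK\Sigma_gK^\top+\hat\Gamma\Sigma_{\rm yini}\hat\Gamma^\top,\tag{19}$$

with $j=2$ in Design G and $j=1$ in Design W. For the same reason $\kappa_K=O_P(\sigma)$, whereas $\kappa_P=O_P(\sigma_b)$. Lemma 3 gives $\rho\kappa_P/a=o_P(1)$ and $b=O_P(\rho\eta/\tau^2)$. By (15), simultaneously for all $g$,

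$$e(g)\le b\|P\|\big(\sigma_b\|g\|+\iota\sigma_0\big)\le o_P(1)\big(\sigma\|g\|+\iota\sigma_0\big).\tag{20}$$

Let $P_f$ be the last $k$ columns of $P$, so that $P_f=0$ for $k\le n$. Let $J=I-\Psi\Phi^{-1}P_f=I+o_P(1)$. Formula (8) is unchanged when $g_u$ is replaced by $g_*$. With $d=\tilde y-\mathbf y_0$, it follows that

$$g(\tilde y)-g_*=-N\Phi^{-1}(Pr_*-P_fd),\qquad t(\tilde y)=Kr_*-\Psi\Phi^{-1}Pr_*-Jd.$$

In particular, $\hat{\mathbf y}$ is unique and $t(\tilde y)=J(\hat{\mathbf y}-\tilde y)$. The conditional covariances give $Kr_*=O_P(\omega)$ and $Pr_*=O_P(\omega_-\sigma_b/\sigma)$. Hence

$$t(\mathbf y_0)=Kr_*+o_P(\omega_-),\qquad \sigma\|g(\tilde y)-g_*\|\le o_P(\omega_-)+O_P(\eta_\varepsilon)\|P_fd\|.\tag{21}$$

By (7), (20), and (21), every $\tilde y\in\mathcal Y$ satisfies

$$t(\tilde y)\in\mathcal E\big(\mu\hat\Sigma(g_*)\big)+\big(o_P(\omega_-)+O_P(\eta_\varepsilon)\|P_fd\|\big)\mathbb B,\tag{22}$$

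where the random factors do not depend on $\tilde y$. Taking norms gives $\|Jd\|\le O_P(\omega)+o_P(1)\|d\|$. Thus $\sup_{\tilde y\in\mathcal Y}\|d\|=O_P(\omega)$. Substitution in (22) yields

$$J(\hat{\mathbf y}-\mathcal Y)\subseteq\mathcal E\big(\mu\hat\Sigma(g_*)\big)+\big(o_P(\omega_-)+(1-\iota)O_P(\eta_\varepsilon\sigma_0)\big)\mathbb B.\tag{23}$$

*Part (a).* By (19) and Lemma 3, the support functions of $\mathcal E(\mu\hat\Sigma(g_*))$ and $\mathcal E(\mu_p\Sigma(g^\circ))$ differ by $o_P(\omega)+O_P(\sigma\vartheta/\tau)$, uniformly on the unit sphere. The right side of (23) has radius $O_P(\omega)$, so multiplication by $J^{-1}$ moves it by $o_P(\omega)$. This proves the inclusion. The last assertion follows from (14).

*Part (b).* In both cases $\eta_\varepsilon=O(\eta)$, and $\lambda_{\min}(\Sigma_*)$ is at least a positive constant times $\omega_-^2$. In Design G, (14) also gives $\vartheta/\tau=o(\|g^\circ\|)$.

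Let $Q=I$ for $k\le n$, and let $Q=I+(S_f-\hat S_fR_1)(\hat S_fR_1)^\dagger$ for $k>n$. Then $Q=I+o_P(1)$, and uniformly in $c$,

$$\|\hat\Gamma^\top Q^\top c\|=(1+o_P(1))\|\Gamma^\top c\|.$$

For $k\le n$, this holds because $\Gamma\Gamma^\top$ is bounded below. For $k>n$, it holds because $Q\hat\Gamma=S_f(S_p^\dagger+o_P(1))$ and $\|S_p^{\dagger\top}x\|\ge\|x\|$.

The first term of (19), evaluated at $g_*$ and transformed by $Q$, defines a seminorm in $c$. By Lemma 3, it differs by $o_P(\sigma\gamma)\|c\|$ from the seminorm defined by the first term of $\Sigma_*$. Combining the two terms gives

$$(1-o_P(1))\Sigma_*\preceq Q\hat\Sigma(g_*)Q^\top\preceq(1+o_P(1))\Sigma_*.\tag{24}$$

The ball in (23) is therefore contained in $(o_P(1)+O_P(\nu))\,\mathcal E(\mu\hat\Sigma(g_*))$. Since $\det J$ and $\det Q$ tend to one in probability and $\mu\to\mu_p$, (18) follows.

Finally, take $d=0$ in (21) and (22). The event $\mathbf y_0\in\mathcal Y$ implies

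$$\|\hat\Sigma(g_*)^{-1/2}Kr_*\|\le\sqrt{\mu_p}+o_P(1).$$

Given $\mathcal F$, the square of the left side is $\chi^2_k$-distributed. Thus the limiting coverage is at most $p$, and Theorem 1 gives the reverse inequality. ∎

### B. Lower Bounds

The covariance (17) is that of (4) with $\|g\|^2$ replaced by $\|g^\circ\|^2+\vartheta^2$. The additional term arises because the initial states of the recorded windows are unknown. The next theorem shows that the resulting volume cannot be reduced by any constant factor, uniformly over nearby instances.

**Theorem 3.** *Let $\Sigma_Y=\sigma^2I$, $\Sigma_{\rm yini}=\sigma_0^2I$, and $\Pi=\Pi_0$, with $\gamma$, $\nu$, and $\Sigma_*\succ0$ defined as for Design W. Let Assumption 1 hold, with $m\to\infty$ and $\nu\to0$. Let $\mathcal Y'$ be any valid, possibly randomized, region, and let $\alpha\in(0,1)$.*

*Then there is a sequence of instances with the same inputs and noise levels that satisfies the same hypotheses, has $\eta'/\eta\to1$ and $\det\Sigma_*'/\det\Sigma_*\to1$, and along which*

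$$\liminf\ \Pr\big(\operatorname{vol}\mathcal Y'>\alpha\operatorname{vol}\mathcal E(\mu_p\Sigma_*')\big)>0 .$$

*Here $\eta'$ and $\Sigma_*'$ are the quantities (13) and (17) for the new instances.*

*Proof.* Fix $\alpha'\in(\alpha,1)$ and constants $r_0,c_0$, to be chosen in Step 4. All estimates are uniform over $\theta\in r_0\mathbb B\subset\mathbb R^k$. Let $\omega=\sigma\gamma+\sigma_0$, and suppose first that $\eta\omega/(\sigma\gamma)\to0$. This holds when $k>n$, because $\nu\to0$.

*Step 1: a family of instances.* Put

$$\lambda=\Sigma_*^{-1/2}\theta,\qquad f=\sigma^2\gamma^2\operatorname{col}(-\Gamma^\top\lambda,\lambda),\qquad h=(\sigma_0^2+\sigma^2\gamma^2)S_p^\dagger\Gamma^\top\lambda.$$

Using $\Gamma S_p=S_f$ and $S_pS_p^\dagger\Gamma^\top=\Gamma^\top$, we find

$$S^\top f=0,\qquad Sh+f=\operatorname{col}\big(\sigma_0^2\Gamma^\top\lambda,\ \Sigma_*^{1/2}\theta\big),\qquad \frac{\|f\|^2}{\sigma^2\gamma^2}+\sigma_0^2\|\Gamma^\top\lambda\|^2=\|\theta\|^2.\tag{25}$$

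In particular, $f=O(\sigma\gamma)$ and $h=O(\omega)$.

Let $G_0=G+m\sigma^2I$ and $\Lambda=G^{-2}G_0$. Then $\gamma^2=\|g_u\|^2+\|\xi\|_\Lambda^2$ and $\|\Lambda\|=\eta^2/\sigma^2$. Define

$$\xi_\theta=\xi+h,\qquad \gamma_\theta^2=\|g_u\|^2+\|\xi_\theta\|^2_\Lambda,\qquad v_\theta=\Lambda\xi_\theta/\gamma_\theta^2 .$$

Since $\|h\|_\Lambda=O(\eta\omega/\sigma)=o(\gamma)$, we have $\gamma_\theta/\gamma\to1$. Write $\Pi_0=V_0V_0^\top$ with $V_0^\top V_0=I_m$. For $X\in\mathbb R^{n\times m}$, set

$$Y^0_\theta=Y^0(I-\Pi_0)+\frac{fg_u^\top}{\gamma_\theta^2}+(S+fv_\theta^\top)XV_0^\top,\qquad z_\theta=z_0+Sh+f.$$

Then $z_\theta-Y^0_\theta g_u=(S+fv_\theta^\top)\xi_\theta$, so (3) holds. The output to be predicted is $\mathbf y_0+\Sigma_*^{1/2}\theta$.

*Step 2: closeness to the original instance.* Suppose that

$$\|G^{-1/2}XX^\top G^{-1/2}-I\|\le c_0/\sqrt m.\tag{26}$$

We have $\|fv_\theta^\top\|=O(\eta)$. Let $Q=I+o(1)$ be the positive square root of $(S+fv_\theta^\top)^\top(S+fv_\theta^\top)$. The new instance has

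$$S'=(S+fv_\theta^\top)Q^{-1},\qquad G'=QXX^\top Q,\qquad \xi'=Q\xi_\theta .$$

Thus $S'-S\to0$ and $\eta'/\eta\to1$. By (26),

$$\xi'^\top G'^{-1}\xi'=(1+o(1))\,\xi_\theta^\top G^{-1}\xi_\theta,\qquad \sigma\sqrt m\,\|QG'^{-1}\xi'-G^{-1}\xi_\theta\|=O(\sigma/s)\|G^{-1/2}\xi_\theta\|=o(\gamma).$$

Hence $\gamma'/\gamma\to1$, and the hypotheses of the theorem are preserved. Both $\Gamma$ and $\Gamma'$ have exactly $\min(n,k)$ nonzero singular values. These are bounded below and differ by $o(1)$. Comparing the eigenvalues in (17) gives $\det\Sigma_*'/\det\Sigma_*\to1$.

*Step 3: reduction to a Gaussian shift.* Draw the columns of $X$ independently from $\mathcal N(0,G/m)$. By Markov's inequality for the squared Frobenius norm, (26) fails with probability at most $n(n+1)/c_0^2$.

The columns of $T_0=S^\top YV_0$ are independent $\mathcal N(0,G_0/m)$ vectors for every $\theta$. Given $T_0$, the matrix $X$ has mean $GG_0^{-1}T_0$ and independent Gaussian columns with covariance $\sigma^2GG_0^{-1}$. The conditional law of $Y$ therefore differs from that at $\theta=0$ in two ways.

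First, in each of the $m$ columns of $YV_0$, the variance along $f$ is multiplied by $1+x$, where

$$x=\|f\|^2v_\theta^\top GG_0^{-1}v_\theta\le\frac{\|f\|^2}{s^2\gamma_\theta^2}=O(\sigma^2/s^2).$$

The resulting Kullback–Leibler divergence is $\frac m2(x-\log(1+x))\le mx^2/4=O(\eta^2)$. By Pinsker's inequality, discarding this change costs $o(1)$ in total variation.

Second, the mean is shifted by $fw_\theta^\top$, where $w_\theta=(g_u+V_0T_0^\top G^{-1}\xi_\theta)/\gamma_\theta^2$. For every fixed vector $c$, the quantity $\|T_0^\top G^{-1}c\|^2$ is distributed as $\|c\|_\Lambda^2\chi_m^2/m$. Consequently, $\gamma\|w_0\|\to1$ and $\gamma\|w_\theta-w_0\|\to0$ in probability. Since $f=O(\sigma\gamma)$, replacing $w_\theta$ by $w=w_0/(\gamma\|w_0\|)$ also costs $o(1)$ in total variation.

After these changes and given $T_0$, the parameter $\theta$ only shifts the mean of the white Gaussian part of $(Y/\sigma,\mathbf y_{\rm ini}/\sigma_0)$ by $(fw^\top/\sigma,\ \sigma_0\Gamma^\top\lambda)$. The second component is omitted if $\sigma_0=0$. By (25), this shift is a linear isometry of $\theta$. The data are thus equivalent to a vector $\zeta\sim\mathcal N(\theta,I_k)$, together with independent variables whose law does not depend on $\theta$.

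*Step 4: the volume bound.* Let $\mathcal C=\Sigma_*^{-1/2}(\mathcal Y'-\mathbf y_0)$ and $\bar v=\alpha'\operatorname{vol}(\sqrt{\mu_p}\,\mathbb B)$. Centered balls maximize standard Gaussian measure for a given volume. So every set of volume at most $\bar v$ has measure at most some $p'<p$.

Draw $\theta$ uniformly from $r_0\mathbb B$. For $\|\zeta\|\le r_0+\sqrt{r_0}$, integrate the Gaussian density first over $\theta\in\mathcal C$ and then over $\zeta$. For all other $\zeta$, we have $\|\zeta-\theta\|^2>r_0$. Including the errors from Step 3 gives

$$\Pr(\theta\in\mathcal C,\ \operatorname{vol}\mathcal C\le\bar v)\le p'(1+r_0^{-1/2})^k+\Pr(\chi^2_k>r_0)+o(1).$$

Choose $r_0$ and $c_0$ so that the first two terms on the right, plus $n(n+1)/c_0^2$, sum to less than $p$. Validity gives $\Pr(\theta\in\mathcal C)\ge p$. Hence the probability that (26) holds and $\operatorname{vol}\mathcal C>\bar v$ is eventually bounded away from zero. Some deterministic pair $(\theta,X)$ satisfying (26) attains this bound. Step 2 and $\alpha<\alpha'$ give the claim.

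*Step 5: the case $k\le n$.* Along the indices with $\sigma\gamma>\sqrt\eta\,\sigma_0$, we have $\eta\omega/(\sigma\gamma)\le\eta+\sqrt\eta$, and Steps 1–4 apply.

Along the other indices, let $\Sigma_0=\sigma_0^2\Gamma\Gamma^\top$, so that $\det\Sigma_0/\det\Sigma_*\to1$. Keep $Y^0$ fixed and add $Sh$ to $z_0$, where $h=\sigma_0^2S_p^\dagger\Gamma^\top\Sigma_0^{-1/2}\theta$. The target moves by $\Sigma_0^{1/2}\theta$, and the mean of $\mathbf y_{\rm ini}/\sigma_0$ moves by a linear isometry of $\theta$. Moreover, $\sigma\gamma'\le\sigma\gamma+\eta\|h\|=o(\sigma_0)$, so $\det\Sigma_*'/\det\Sigma_0\to1$. Step 4 applies with $\Sigma_0$ in place of $\Sigma_*$. ∎

**Remark 3.** Theorem 3 concerns regions that are valid under (3). If $L'=1$ and $n=n_yL_0$, each instance in its proof satisfies a relation $y_f=\Gamma'y_p+D'u$ on all windows, and so comes from separate experiments on an LTI system of order $n$. In that case the bound also applies to regions valid only for LTI systems. In other cases, a method that exploits time invariance may give a smaller region.

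Some condition on the excitation is necessary, as the following proposition shows.

**Proposition 1.** *Let $\Sigma_Y=\sigma^2I$, $\Pi=\Pi_0$, and $\operatorname{rank}(Y^0\Pi_0)=n$. Choose $S$ so that $G$ is diagonal with last entry $s^2$. Redraw the last row of $\Xi$ from $\mathcal N(0,s^2\Pi_0/m)$, which preserves its expected energy. Then every valid region $\mathcal Y'$ satisfies*

$$\Pr(\tilde y\in\mathcal Y')\ge p-\frac{s^2}{\sigma^2\sqrt{8m}}\qquad\text{for every }\tilde y\in\mathbb R^k,$$

*where the probability includes the redrawn row.*

*Proof.* If the last row of $\Xi$ is set to zero, (3) holds with any future output $\tilde y$. Under the corresponding data law, $\Pr(\tilde y\in\mathcal Y')\ge p$. With the redrawn row, the data law differs only in $m$ independent coordinates, whose variance changes from $\sigma^2$ to $\sigma^2+s^2/m$. The Kullback–Leibler divergence is at most $s^4/(4m\sigma^4)$. Pinsker's inequality completes the proof. ∎

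When $\eta\to\infty$, the subtracted term vanishes. Every valid region then contains each fixed point, however distant, with probability at least $p-o(1)$.

## V. Examples

Two examples are worked out analytically. The first shows the effect of the dependence between $g$ and the noise on (4).

Consider a scalar system with $A\ne0$, $B=C=1$, $D=0$, and $L_0=L'=1$. The data come from separate experiments with $\Sigma_Y=\sigma^2I$ and $\|Y_p^0\Pi_0\|^2/M\to\sigma^2$. Let $\Sigma_{\rm yini}=\sigma^2$, $\bar u=0$, and $\mathbf y^0_{\rm ini}=x$. The subspace, Wasserstein, and model-based minimum mean-squared error predictors in [1] all reduce to

$$g=\frac{\Pi_0Y_p^\top\,\mathbf y_{\rm ini}}{Y_p\Pi_0Y_p^\top+\lambda}$$

with a constant $\lambda\ge0$.

**Proposition 2.** *For these predictors and the true $\Gamma=A$, the coverage of (4) converges as $M\to\infty$ to*

$$\Pr\big(|\zeta-x/\sigma|\le2\sqrt{\mu_p}\big),\qquad\zeta\sim\mathcal N(0,1).$$

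*Proof.* Write $\mathbf y_{\rm ini}=x+\sigma\zeta$. Since $Ug=0$,

$$Y_fg-A\delta-\mathbf y_0=A\sigma\zeta+(E_f-AE_p)g.$$

After division by $M$, the quantities $Y_p\Pi_0Y_p^\top$, $E_p\Pi_0Y_p^\top$, and $E_f\Pi_0Y_p^\top$ converge in probability to $2\sigma^2$, $\sigma^2$, and $0$. The error therefore converges to $A(\sigma\zeta-x)/2$. Also $\|g\|\to0$, so $\Sigma(g)\to A^2\sigma^2$. ∎

For $p=0.95$ and $x=6\sigma$, the limit is about $0.019$, and it tends to zero as $|x|$ grows. In the same example, Algorithm 1 with Design W has coverage at least $0.95$. With (15), Theorem 2(b) applies with $\nu=0$, so its interval is asymptotically no longer than (4).

The second example is a Hankel matrix from a single experiment. Let (1) be a fixed, stable, minimal system with $n=n_x$, with $\mathcal O_p$ of full column rank and $\mathcal O_f$ of full rank. The noise is i.i.d. $\mathcal N(0,\sigma_0^2I)$ with fixed $\sigma_0>0$, and the recorded input is i.i.d. standard Gaussian.

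Let each column of $U_\ell$ contain the $\ell=\lceil\log^2M\rceil$ inputs preceding the corresponding window. Let $\Pi$ project onto the row space of $U_\ell\Pi_0$, and use Design G with $\tau=\beta=1/\log M$. Denote the noise-free pseudoinverse weights by $g^0_{\rm pinv}$.

**Proposition 3.** *For almost every recorded input and every sequence of nonzero trajectories $(\bar u,z_0)$, the conclusions of Theorem 2 hold as $M\to\infty$, with $\Sigma(g^0_{\rm pinv})$ in place of $\Sigma(g^\circ)$ and $\Sigma_*$. The $O_P$ term in part (a) can be omitted, and $\nu=O(1/\|\operatorname{col}(\bar u,z_0)\|)$.*

*Proof.* By controllability, $\phi_t=\operatorname{col}(x_t,u_t,\dots,u_{t+L-1})$ has a positive definite stationary covariance. By the ergodic theorem, all singular values of $\operatorname{col}(X,U)$ are of order $\sqrt M$. The same is then true of $\Xi_0=S^\top Y^0\Pi_0$.

Write $X=A^\ell X_-+\mathcal R_\ell U_\ell$, where $X_-$ contains the states $\ell$ steps earlier and $\mathcal R_\ell$ is the reachability matrix. Since $U_\ell(\Pi_0-\Pi)=0$,

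$$\|\Xi_0-\Xi\|=O\big(\|A^\ell\|\sqrt M\big)\to0 .$$

Also $m\le n_u\ell$ and $\sigma_0^2\le\sigma^2\le L\sigma_0^2$. Thus $\eta=O(M^{-1/2})$, and Assumption 1, (15), and $m\sigma^2=o(\tau^2s^2)$ all hold. Both $g^\circ$ and $g^0_{\rm pinv}$ solve the noise-free equations, and the latter has minimum norm. Therefore

$$\|g^\circ-g^0_{\rm pinv}\|^2=\xi^\top\big(G^{-1}-(\Xi_0\Xi_0^\top)^{-1}\big)\xi=o(\|g^\circ\|^2).$$

The entries of $g=g^0_{\rm pinv}$ have the form $g_t=v^\top\phi_t$. Extend them by zeros. For $c=\operatorname{col}(c_0,\dots,c_{L-1})$,

$$c^\top\Sigma_gc=\sigma_0^2\sum_t\Big\|\sum_jc_jg_{t-j}\Big\|^2 .$$

Discard the nonnegative boundary terms and divide by $M$. The result converges, uniformly over unit vectors $c$ and $v$, to $\sigma_0^2\,\mathbb E\|\sum_jc_jv^\top\phi_{t-j}\|^2$. This limit is positive, because the filter acting on the white input is the product of a nonzero polynomial column and a nonzero rational row.

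By compactness, $\Sigma(g)\succeq c_1\sigma^2\|g\|^2I$ eventually, for some $c_1>0$. Hence $\Sigma(g^\circ)$ and $\Sigma(g^0_{\rm pinv})$ agree up to factors $1+o(1)$ in the semidefinite order, and Theorem 2 applies. Finally, $\operatorname{col}(\bar u,z_0)=\operatorname{col}(U,Y^0)g^\circ$ has norm $O(\sqrt M\|g^\circ\|)$, which gives the bound on $\nu$. ∎

## VI. Conclusions

A finite-sample confidence region has been obtained for data-driven prediction from open-loop data with Gaussian output noise. It uses the noise covariance and an order bound, and it accounts for the dependence of the weights on the noise. Under the conditions of Theorem 2, it recovers the size of the model-based ellipsoid, including for Hankel data from one experiment. For independent noise entries and under the conditions of Theorem 3, its volume is locally minimax over linear behaviors on the window.

The size results are asymptotic, and performance on short data records has not been evaluated. When $k>n$ and $\nu$ does not vanish, coverage is still guaranteed, but (18) is not claimed to be sharp. Unknown noise covariances and optimal use of time invariance are not treated here.
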